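# An exact decay condition for the $\ell^p$-independence of error bounds for convex multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of convex, possibly nonclosed, generalized equations indexed by a metric space of polynomial growth. The interactions between sites are assumed to be uniformly summable against a nondecreasing function $\omega$ of the distance. For infinite systems, the solution set is assumed to be complete in a coordinatewise sense. If
$$\int_e^\infty \frac{\log\omega(r)}{r\log^2 r}\,dr=\infty ,$$
then a global error bound in one $\ell^p$ norm implies one in every $\ell^q$ norm, with a constant independent of the size of the system. Moreover, metric subregularity at a point passes from $p$ to every $q<p$. If the integral converges, both conclusions fail, even for linear equations on $\mathbb Z$. Among subadditive weights, the same condition characterizes those for which the weighted Schur algebra on $\mathbb Z^d$ is inverse-closed. In particular, Tessera's question on logarithmic decay has a negative answer.

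**Mathematics Subject Classification.** 90C31, 90C25, 49J52, 47B37.

*Keywords and phrases.* Metric subregularity, convex multifunction, error bound, off-diagonal decay, Wiener's lemma.

## 1. Introduction

Let $F:X\to 2^Y$ be a convex multifunction between normed spaces and let $b\in Y$. The generalized equation
$$b\in F(x)\tag{GE}$$
is called metrically subregular at a solution $a$ if, for some $\tau>0$, the inequality
$$d(x,F^{-1}(b))\le\tau\, d(b,F(x))\tag{1.1}$$
holds on a neighborhood of $a$. It has a global error bound if (1.1) holds on all of $X$. Zheng and Ng [17] characterized both properties through the normal cone $N$ and the coderivative $D^*$, with neither a closed graph nor complete spaces. Their global result reads as follows.

**Theorem 1.1** ([17], Thm. 3.2 and Cor. 3.4). *Suppose that $F^{-1}(b)$ is nonempty and complete. Then (1.1) holds on $X$ if and only if*
$$N(F^{-1}(b),x)\cap B_{X^*}\subset\tau D^*F(x,b)(B_{Y^*})\qquad\forall x\in F^{-1}(b).\tag{1.2}$$

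This generality allows one system of constraints to be examined under many norms. The theorem gives a separate test for each norm, however, and does not relate the outcomes. The relation matters. A Slater point yields an error bound in the supremum norm [7], while the analysis of algorithms usually needs the Euclidean norm. With $n$ unknowns and $n$ constraints, passing from $\ell^p$ to $\ell^q$ by comparison of norms (cf. [3], Sect. 3.4) costs a factor $n^{|1/p-1/q|}$. For infinite systems it gives nothing.

Much more is known for injective linear operators. For a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$, let $\mathcal A_\omega$ be the weighted Schur class of matrices $A$ on $\mathbb Z^d$, defined by
$$\sup_v\sum_u\big(|A(v,u)|+|A(u,v)|\big)\,\omega(\|u-v\|_\infty)<\infty .$$
Following work of Aldroubi, Baskakov and Krishtal [1], Tessera proved a theorem that contains the next statement.

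**Theorem 1.2** ([16], Cor. 1.7). *Let $\omega(r)=(1+r)^\alpha$ with $\alpha>0$. If $A\in\mathcal A_\omega$ is bounded below on $\ell^p$ for one $p\in[1,\infty]$, then it is bounded below for every $p$ and has a left inverse in $\mathcal A_\omega$.*

Tessera noted that this fails for $\omega\equiv1$, and asked whether logarithmic decay suffices on $\mathbb Z$ ([16], Sect. 1.4). A weight of at least polynomial size is also assumed in the inverse-closedness theorems for Schur classes of Barnes [2], Gröchenig and Leinert [5] and Sun [14]. Shin and Sun [11] showed that no rate of decay is needed if the matrix has a summable translation-invariant majorant. In [12] they obtained quantitative bounds on graphs under polynomial decay. Nonlinear results of this kind concern uniquely solvable equations [15], or programs with nearest-neighbor coupling under linear independence and strong second-order conditions [10].

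Two features of a lower bound are missing in (1.1). Solutions need not be unique, and the constant is unstable under perturbation: it equals $1$ for $\operatorname{diag}(1,0)$ and $1/\varepsilon$ for $\operatorname{diag}(1,\varepsilon)$. Weak long-range interactions therefore cannot simply be discarded.

This paper determines exactly how much decay is needed. The condition is
$$\int_e^\infty \frac{\log\omega(r)}{r\log^2 r}\,dr=\infty .\tag{C}$$
We consider convex systems on an index set of polynomial growth, with interactions in the Schur class of $\omega$. If the index set is infinite, we assume that the solution set is complete in the sense of Section 2. Under (C), the existence of a global error bound does not depend on $p\in[1,\infty]$, and metric subregularity passes from $p$ to every $q<p$ (Theorem 3.4). The restriction $q<p$ in the local statement cannot be removed. If (C) fails, there is a linear counterexample on $\mathbb Z$ for every pair $p\ne q$ (Theorem 3.5).

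The threshold lies below every power of $r$ and above every power of $\log r$. For example, if $\omega(r)=r^{1/(\log\log r)^{\gamma}}$ for large $r$, then (C) holds exactly when $\gamma\le1$. To our knowledge, the sufficiency of (C) and its necessity are both new even for invertible matrices. Sections 4 and 5 give applications to Slater systems and to Wiener's lemma.

Several ingredients come from the linear theory. Changing $1/p$ in small steps is a device of [1, 11, 16]. Commutator estimates for cutoffs go back to Sjöstrand [13], and conjugation by weights to Combes and Thomas [4]. The weights in Lemma 3.2 are built by Rubio de Francia's iteration [8]. The counterexample combines the branching examples of [16, Sect. 1.4] with the dyadic pattern of Kakutani's weighted shift (see [6]). Lemma 3.1 takes the place of the perturbation argument.

## 2. Preliminaries

Throughout, $(V,\rho)$ is a metric space such that, for some constants $\beta,d\ge1$,
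$$\#\{u\in V:\rho(u,v)\le r\}\le\beta r^d\qquad\forall v\in V,\ r\ge1.\tag{2.1}$$
In particular $V$ is finite or countable. Every subset of $\mathbb Z^d$ with the maximum metric satisfies (2.1) with $\beta=3^d$.

Let $X_v,Y_v$ $(v\in V)$ be normed spaces. From now on $X$ is the space of bounded families $x=(x_v)$ with $x_v\in X_v$. We write $|x|=(\|x_v\|)_{v\in V}$, and $\|x\|_p\in[0,\infty]$ is the $\ell^p$ norm of $|x|$. Products and inequalities of families are taken coordinatewise. All exponents lie in $[1,\infty]$, and $p'$ is the conjugate of $p$.

For a nonnegative matrix $M$ on $V$, let $\|M\|_p$ be its operator norm on $\ell^p$. Recall that $\|M\|_p=\|M^T\|_{p'}$. If $M$ is symmetric with row sums at most $L$, then $\|M\|_p\le L$.

Let $F_v:X\to2^{Y_v}$ be convex multifunctions and $b_v\in Y_v$, and consider the system
$$b_v\in F_v(x)\qquad(v\in V).\tag{2.2}$$
Let $S\subset X$ be its solution set. We place the reference solution at the origin, so $0\in S$. The residuals
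$$f_v(x):=d(b_v,F_v(x))\in[0,\infty]$$
are convex and vanish on $S$. Put $f=(f_v)$.

We fix a *coupling matrix*, that is, a symmetric nonnegative matrix $k$ with bounded row sums such that
$$f_v(x)\le f_v(y)+\sum_u k(v,u)\|x_u-y_u\|\qquad\text{whenever }x_v=y_v.\tag{2.3}$$
This imposes no continuity or semicontinuity on $f_v$ in its own variable $x_v$. For a linear equation $Ax=0$ one can take $k=|A|+|A|^T$.

A *decay function* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$. The decay hypothesis is
$$\sum_u k(v,u)\,\omega(\rho(u,v))\le L\qquad\forall v\in V.\tag{2.4}$$

For $\tau>0$ and $\delta\in(0,\infty]$, let $\mathrm{EB}(p,\tau,\delta)$ denote the property
$$d_p(x,S):=\inf_{s\in S}\|x-s\|_p\le\tau\|f(x)\|_p\qquad\text{whenever }\|x\|_p<\delta .$$
This is (1.1) for the convex multifunction
$$F^{(p)}(x):=\{y:\ \|y\|_p<\infty,\ y_v\in F_v(x)-b_v\ \ \forall v\}$$
between the $\ell^p$-sums of the $X_v$ and of the $Y_v$, with right-hand side $0$. Thus $\delta=\infty$ corresponds to a global error bound, and an unspecified $\delta>0$ to metric subregularity at $0$.

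We call $S$ *complete* if every $\|\cdot\|_\infty$-bounded sequence in $S$ that is Cauchy in each coordinate converges coordinatewise to a point of $S$.

This holds, for instance, if the $X_v$ are Banach spaces, the $F_v$ have closed values, and the $f_v$ are lower semicontinuous for $\|\cdot\|_\infty$. To see this, let $s$ be the coordinatewise limit of such a sequence $(s^n)$. Let $y^n$ be $s$ with its $v$-th coordinate replaced by $s^n_v$. Then $\|y^n-s\|_\infty\to0$, and $f_v(y^n)\to0$ by (2.3) and dominated convergence. Hence $f_v(s)=0$.

**Lemma 2.1.** *Let $(\chi_j)$ be nonnegative functions on $V$ with sum $1$, only finitely many being nonzero at each point. Let $(y^j)$ be a bounded family in $X$, let $z\in X$, and put $y=\sum_j\chi_jy^j$. Then, with $0\cdot\infty=0$,*
$$f_v(y)\le\sum_j\chi_j(v)f_v(y^j)+\sum_uk(v,u)\sum_j|\chi_j(u)-\chi_j(v)|\,\|y^j_u-z_u\| .$$

*Proof.* The convex combination $\hat y=\sum_j\chi_j(v)y^j$ satisfies $\hat y_v=y_v$ and
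$$y_u-\hat y_u=\sum_j(\chi_j(u)-\chi_j(v))(y^j_u-z_u).$$
Apply (2.3) to $y$ and $\hat y$, and use the convexity of $f_v$. $\square$

For $j\in\mathbb Z$, let $\varphi_j$ be the function on $(0,\infty)$ that is affine on each interval $[2^i,2^{i+1}]$, equals $1$ at $2^j$, and vanishes at the other powers of $2$. Put $\psi_j=\varphi_{j-1}+\varphi_j+\varphi_{j+1}$. Then $\sum_j\varphi_j=1$, and $\psi_j=1$ wherever $\varphi_j\neq0$.

**Lemma 2.2.** *For all $t,t'>0$ the following hold.*

(a) $\sum_j2^j\psi_j(t)\le4t$ *and* $\sum_j2^j|\psi_j(t)-\psi_j(t')|\le5|t-t'|$.

(b) $\sum_j2^{-j}\varphi_j(t)\le2/t$ *and* $\sum_j2^{-j}|\varphi_j(t)-\varphi_j(t')|\le6|1/t-1/t'|$.

(c) $t\sum_j|\varphi_j(t)-\varphi_j(t')|\,(1-\psi_j(t'))\le8|t-t'|$.

*Proof.* Since $\sum_j2^j\varphi_j(t)=t$, we have $\sum_j2^j\psi_j(t)=7t/2$. Also, $\varphi_j(t)\ne0$ implies $t<2^{j+1}$. This gives the first inequalities in (a) and (b). On $(2^i,2^{i+1})$,
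$$\sum_j2^j|\psi_j'(t)|=(2^{i-1}+2^{i+2})2^{-i}\le5,\qquad \sum_j2^{-j}|\varphi_j'(t)|=\tfrac32\,4^{-i}\le 6/t^2 .$$
Integration gives the second inequalities.

A nonzero term in (c) has $\varphi_j(t')=0$ and $\varphi_j(t)\neq0$, so $\psi_j(t)=1$ and $t<2^{j+1}$. As $\psi_j$ is $2^{2-j}$-Lipschitz, $t$ times this term is at most $8\varphi_j(t)|t-t'|$. Summing over $j$ proves (c). $\square$

**Lemma 2.3.** *Let $\omega$ be a decay function.*

(i) *If (C) holds and $a\ge1$, there are numbers $r_n\ge1$ $(n\ge0)$ such that*
$$\omega(r_n)\ge110^na\qquad\text{and}\qquad\sum_n\frac1{n+1+\log r_n}=\infty .$$

(ii) *If (C) fails, then $\sum_{i\ge0}2^{-i}\log\omega(\exp 2^i)<\infty$.*

*Proof.* Put $\Omega(t)=\log\omega(e^t)$. The integral in (C) equals $\int_1^\infty\Omega(t)t^{-2}dt$, which is at least $\sum_{i\ge0}2^{-i-1}\Omega(2^i)$. This proves (ii).

Under (C) the function $\Omega$ is unbounded. Hence the numbers
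$$t_n=\inf\{t\ge1:\Omega(t)\ge\log(110^na)\}$$
are finite and nondecreasing. For $t\ge1$ we have
$$\Omega(t)\le\log a+(\log110)\,\#\{n:t_n\le t\}.$$
Integrating against $t^{-2}$ gives $\sum1/t_n=\infty$. By Cauchy's condensation test, $\sum_i2^i/t_{2^i}=\infty$, and so $\sum_i\min\{1,2^i/t_{2^i}\}=\infty$. The same test now gives $\sum_n(n+1+2t_n)^{-1}=\infty$. Take $r_n=\exp(2t_n)$. $\square$

## 3. The main results

For a positive function $w$ on $V$, define
$$k_w(v,u):=k(v,u)\left|\frac{w_v}{w_u}-1\right| .$$
Note that $k_{\tilde w}\le k_w$ if $\tilde w$ is a positive multiple of $\min\{w,M\}$, of $\max\{w,M\}$, or of $w^t$ with $0\le t\le1$. Indeed, in each case $\tilde w_v/\tilde w_u$ lies between $1$ and $w_v/w_u$.

**Lemma 3.1.** *Suppose that $\mathrm{EB}(p,\tau,\delta)$ holds. Let $w\ge1$ be bounded and satisfy $\|k_w\|_p\le1/(1500\tau)$. Then*
$$\inf_{s\in S}\|w(x-s)\|_p\le20\tau\|wf(x)\|_p\quad\text{whenever }\ \|x\|_p+40\tau\|wf(x)\|_p<\delta.\tag{3.1}$$

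*Proof.* Let $P(w,K)$ be statement (3.1) with the constant $20$ replaced by $K$. We claim that
$$P(w,40)\ \Longrightarrow\ P(w,20)\tag{3.2}$$
for every $w$ as in the lemma.

This claim suffices. Choose $n\ge1$ with $w\le2^n$. Statement $P(1,20)$ holds by hypothesis. Since $w^{i/n}\le w^{(i+1)/n}\le2w^{i/n}$, statement $P(w^{i/n},20)$ implies $P(w^{(i+1)/n},40)$. By (3.2) it then implies $P(w^{(i+1)/n},20)$. After $n$ steps we reach $P(w,20)$.

To prove (3.2), assume $P(w,40)$. Let $\|wf(x)\|_p<m$ and $\|x\|_p+40\tau m<\delta$. Choose $s\in S$ such that $z:=w|x-s|$ satisfies $\|z\|_p\le40\tau m$. Let $j$ run over the finitely many integers with $\varphi_j(w)\not\equiv0$, and put
$$x^j=s+\psi_j(w)(x-s).$$
Then $\|x^j\|_p\le\|x\|_p+\|z\|_p<\delta$. By Lemma 2.1,
$$f_v(x^j)\le\psi_j(w_v)f_v(x)+\sum_uk(v,u)\,|\psi_j(w_u)-\psi_j(w_v)|\,\|x_u-s_u\| .$$
Lemma 2.2(a) now gives
$$\sum_j2^jf(x^j)\le4wf(x)+5k_wz .$$
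The right side has $\ell^p$ norm less than $5m$. Hence so does the finite sequence $(2^j\|f(x^j)\|_p)_j$. By $\mathrm{EB}(p,\tau,\delta)$ we can choose $s^j\in S$ such that $(2^j\|x^j-s^j\|_p)_j$ has $\ell^p$ norm at most $5\tau m$. Consequently
$$\xi:=\max_j2^j|x^j-s^j|\quad\text{satisfies}\quad\|\xi\|_p\le5\tau m .$$

Put $x'=\sum_j\varphi_j(w)s^j$. We have $x^j_v=x_v$ whenever $\varphi_j(w_v)\ne0$. So Lemma 2.2(b) yields $w|x'-x|\le2\xi$, and
$$\|w(x'-x)\|_p\le10\tau m.\tag{3.3}$$
Next apply Lemma 2.1 to $x'$, with $x$ as the comparison point. Since
$$|s^j-x|\le2^{-j}\xi+(1-\psi_j(w))|x-s|,$$
Lemma 2.2(b) and (c), with $t=w_v$ and $t'=w_u$, give $wf(x')\le k_w(6\xi+8z)$. Therefore
$$\|wf(x')\|_p\le\frac{(30+320)\tau m}{1500\tau}<\frac m4 .$$

In particular $\|x'\|_p+40\tau\|wf(x')\|_p\le\|x\|_p+20\tau m<\delta$. By $P(w,40)$, the weighted distance from $x'$ to $S$ is at most $10\tau m$. By (3.3), that from $x$ is at most $20\tau m$. Letting $m$ decrease to $\|wf(x)\|_p$ proves (3.2). $\square$

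We now construct weights to which Lemma 3.1 applies. Let the row sums of $k$ be at most $L$, and let $\tau\ge1/L$. Suppose that $r\ge1$ satisfies
$$\sum_{u:\,\rho(u,v)>r}k(v,u)\le\varepsilon:=\frac1{10^4\tau}\qquad\forall v\in V.\tag{3.4}$$
Put
$$R=10^4L\tau r,\qquad\Gamma=2\beta R^d\sum_{n\ge1}n^de^{1-n}.\tag{3.5}$$
Let $Q(v,u)=k(v,u)/\varepsilon$ if $\rho(u,v)>r$, and $Q(v,u)=0$ otherwise. Then $Q$ is symmetric with row sums at most $1$.

We speak of the *convolution case* when $V=\mathbb Z^d$ and $k(v,u)$ depends only on $v-u$. Put $\Gamma_0=2$ in that case and $\Gamma_0=\Gamma$ otherwise. Let $\mathcal U$ be the convex set of positive functions $\mu$ on $V$ such that
$$\|\mu\|_1\le1,\qquad Q\mu\le\Gamma_0\,\mu,\qquad\mu_u\le e^{\rho(u,v)/R}\mu_v\quad\forall u,v .$$

**Lemma 3.2.** (i) *For each $g\ge0$ with $\|g\|_1\le1$ there is $\mu\in\mathcal U$ with $g\le\Gamma\mu$.*

(ii) *Let $\theta=1/p-1/q$ satisfy $|\theta|\log\Gamma_0\le1$. If $\mu\in\mathcal U$ and $w=\mu^\theta$, then $\|k_w\|_p\le1/(1500\tau)$.*

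*Proof.* (i) We may assume $g\ne0$. Let $H(v,u)=e^{-\rho(u,v)/R}$. By (2.1), $\|H\|_1\le\Gamma/2$. For every nonzero $h\ge0$ in $\ell^1$, the function $Hh$ is positive, dominates $h$, and satisfies the last condition defining $\mathcal U$. Set
$$\mu=\sum_{n\ge0}(\Gamma^{-1}HQ)^n\,\Gamma^{-1}Hg .$$
Then $\|\mu\|_1\le1$ and $\Gamma\mu=H(g+Q\mu)\ge g+Q\mu$. This proves (i) when $\Gamma_0=\Gamma$.

In the convolution case $H$ and $Q$ commute. There we take $\mu=\Gamma^{-1}H\sum_{n\ge0}2^{-n}Q^ng$, which satisfies $\|\mu\|_1\le1$, $g\le\Gamma\mu$ and $Q\mu\le2\mu$.

(ii) If $\rho(u,v)\le r$, then $|w_v/w_u-1|\le e^{r/R}-1\le2\varepsilon/L$. These pairs contribute at most $2\varepsilon$ to $\|k_w\|_p$. The remaining part of $k_w$ is dominated by $\varepsilon(Q+\tilde Q)$, where $\tilde Q(v,u)=Q(v,u)(\mu_v/\mu_u)^\theta$. We show that $\|\tilde Q\|_p\le\Gamma_0^{|\theta|}$.

This is clear for $\theta=0$. If $\theta>0$, then $p<\infty$ and $p\theta\le1$. For $z\ge0$, two applications of Hölder's inequality give
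$$\|\tilde Qz\|_p^p\le\sum_uz_u^p\sum_vQ(v,u)\Big(\frac{\mu_v}{\mu_u}\Big)^{p\theta}\le\sum_uz_u^p\Big(\frac{(Q\mu)_u}{\mu_u}\Big)^{p\theta}\le\Gamma_0^{p\theta}\|z\|_p^p .$$
If $\theta<0$, then $|\theta|\le1/p'$, and the same computation applies to $\tilde Q^T$ on $\ell^{p'}$.

Altogether $\|k_w\|_p\le(3+e)\varepsilon\le1/(1500\tau)$. $\square$

**Proposition 3.3.** *Keep the notation above, and assume that*
$$\lim_{t\to\infty}\ \sup_v\sum_{u:\,\rho(u,v)>t}k(v,u)=0.\tag{3.6}$$
*Suppose that $V$ is finite or $S$ is complete, and that $\mathrm{EB}(p,\tau,\delta)$ holds. Let $\theta=1/p-1/q$ satisfy $|\theta|\log\Gamma_0\le1$, and put $\Lambda=\Gamma^{|\theta|}$. If $q<p$, or if $q>p$ and $\delta=\infty$, then $\mathrm{EB}(q,40\Lambda\tau,\delta/2)$ holds.*

*Proof.* **Case 1: $q<p$.** Here $\theta<0$ and $q<\infty$. For $z\ge0$ put
$$[z]=\inf_{\mu\in\mathcal U}\|\mu^\theta z\|_p .$$
This quantity is monotone in $z$, and
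$$\|z\|_q\le[z]\le\Lambda\|z\|_q,\qquad[z+z']\le2([z]+[z']).\tag{3.7}$$
The first inequality is Hölder's, because $1/q=1/p+|\theta|$ and $\|\mu\|_1\le1$. For the second, let $\|z\|_q=1$ and apply Lemma 3.2(i) to $g=z^q$. Then $\mu^\theta z\le\Lambda z^{q/p}$ on the support of $z$. The third follows by averaging two members of $\mathcal U$.

Suppose that
$$[f(x)]<m\quad\text{and}\quad\|x\|_p+40\tau m<\delta.\tag{3.8}$$
Choose $\mu\in\mathcal U$ such that $w=\mu^\theta$ satisfies $\|wf(x)\|_p<m$. Note that $w\ge1$. For $M\ge1$ let $\tilde w=\min\{w,M\}$. By Lemmas 3.1 and 3.2(ii), there is $s\in S$ with $\|\tilde w(x-s)\|_p\le20\tau m$. Put $\chi=\tilde w/w$ and $x'=x+\chi(s-x)$. Then
$$\|x'-x\|_q\le\|w(x'-x)\|_p\le20\tau m.\tag{3.9}$$
If $V$ is finite, take $M=\max w$. Then $x'=s$ and $d_q(x,S)\le20\tau m$.

In general, write
$$w_v(\chi_u-\chi_v)=\tilde w_u\Big[\Big(\frac{w_v}{w_u}-1\Big)-\Big(\frac{\tilde w_v}{\tilde w_u}-1\Big)\Big].$$
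Since $\tilde w_v/\tilde w_u$ lies between $1$ and $w_v/w_u$, the absolute value of this expression is at most $\tilde w_u|w_v/w_u-1|$. Lemma 2.1 therefore gives
$$f(x')\le(1-\chi)f(x)+w^{-1}k_w(\tilde w|x-s|).$$
By (3.7),
$$[f(x')]\le2\Lambda\|(1-\chi)f(x)\|_q+\frac{2m}{75}.$$
As $q<\infty$, the first term tends to $0$ when $M\to\infty$. Fix $M$ so that $[f(x')]<m/2$. By (3.9), the pair $(x',m/2)$ again satisfies (3.8).

Iterating, we obtain points $x^0=x,x^1,\dots$ with
$$\|x^{n+1}-x^n\|_q\le20\tau2^{-n}m,\qquad\|x^n\|_p<\delta,\qquad\|f(x^n)\|_p\le2^{-n}m .$$
By $\mathrm{EB}(p,\tau,\delta)$ there are $s^n\in S$ with $\|s^n-x^n\|_p\to0$. By completeness, $(s^n)$ converges coordinatewise to some $\bar s\in S$, and so does $(x^n)$. Fatou's lemma gives $\|x-\bar s\|_q\le40\tau m$.

We have shown that $d_q(x,S)\le40\Lambda\tau\|f(x)\|_q$ whenever $\|x\|_q+40\Lambda\tau\|f(x)\|_q<\delta$. If $\|x\|_q<\delta/2$ and this condition fails, then $40\Lambda\tau\|f(x)\|_q\ge\|x\|_q\ge d_q(x,S)$, because $0\in S$. This settles Case 1.

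**Case 2: $q>p$ and $\delta=\infty$.** Put $K=20\Lambda\tau$. We may assume $\|f(x)\|_q<\infty$.

*Finitely supported $x$.* Outside the support of $x$ we have $f(x)\le k|x|$ by (2.3). Hence $f(x)\in\ell^1$. Let $Z=\ell^q$ if $q<\infty$, and $Z=c_0$ if $q=\infty$. The set
$$\{z\in Z:\ z\ge|x-s|\text{ for some }s\in S\text{ with }\|s\|_p<\infty\}$$
is nonempty and convex, and its distance from $0$ is at least $d_q(x,S)$. By separation there is $h$ with $\|h\|_{q'}\le1$ such that
$$d_q(x,S)\le\sum_v|h_v|\,\|x_v-s_v\|\qquad\text{for all }s\in S\text{ with }\|s\|_p<\infty.\tag{3.10}$$

Choose $\mu\in\mathcal U$ with $|h|^{q'}\le\Gamma\mu$, and let $w=\mu^\theta\le1$. Since $1-q'\theta=q'/p'$, we have $\|h/w\|_{p'}\le\Lambda$. Also $\|wf(x)\|_p\le\|f(x)\|_q$ by Hölder's inequality.

For $\eta>0$, apply Lemma 3.1 to the weight $\max\{w/\eta,1\}$. It gives $s\in S$ with $\|s\|_p<\infty$ and
$$\|w(x-s)\|_p\le20\tau\big(\|wf(x)\|_p+\eta\|f(x)\|_p\big)+\eta .$$
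Use this in (3.10) with Hölder's inequality, and let $\eta\to0$. We obtain
$$d_q(x,S)\le K\|f(x)\|_q.\tag{3.11}$$
This finishes the proof when $V$ is finite.

*General $x$, with $q<\infty$.* Let $V_n$ be finite sets increasing to $V$, and let $x^n=1_{V_n}x$. By Lemma 2.1,
$$f_v(x^n)\le f_v(x)+\sum_uk(v,u)\,|1_{V_n}(u)-1_{V_n}(v)|\,\|x_u\| .$$
The last sum tends to $0$ for each $v$ and is dominated by $k|x|\in\ell^q$. Hence $\limsup\|f(x^n)\|_q\le\|f(x)\|_q$. Since $\|x^n-x\|_q\to0$, inequality (3.11) extends to $x$.

*General $x$, with $q=\infty$.* Fix $o\in V$. By (3.6),
$$\zeta(t):=\sup_v\sum_uk(v,u)\min\{1,\rho(u,v)/t\}\longrightarrow0\qquad(t\to\infty).$$
The cutoff $\chi_t=\min\{1,[2-\rho(o,\cdot)/t]_+\}$ has finite support. Lemma 2.1 gives
$$\|f(\chi_tx)\|_\infty\le\|f(x)\|_\infty+\zeta(t)\|x\|_\infty .$$
Applying (3.11) to $\chi_tx$ with $t$ large, we obtain the following fact.

$(*)$ If $\|f(x)\|_\infty<m$ and $W\subset V$ is finite, there is $s\in S$ with $\|s\|_\infty\le\|x\|_\infty+Km$ and $|x-s|\le Km$ on $W$.

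The functions $\pi_j=[1-|\rho(o,\cdot)/t-j|]_+$, $j\ge0$, have finite supports and sum $1$. They satisfy
$$\sum_j|\pi_j(u)-\pi_j(v)|\le2\min\{1,\rho(u,v)/t\}.$$
Let $s^j$ be given by $(*)$ for the support of $\pi_j$, and put $x'=\sum_j\pi_js^j$. Then $\|x'-x\|_\infty\le Km$. For large $t$, Lemma 2.1 gives
$$\|f(x')\|_\infty\le2\zeta(t)(\|x\|_\infty+Km)<m/2 .$$

Iterating, we obtain $x^0=x,x^1,\dots$ with $\|x^{n+1}-x^n\|_\infty\le K2^{-n}m$ and $\|f(x^n)\|_\infty<2^{-n}m$. By $(*)$ there is a bounded sequence $(\hat s^n)$ in $S$ with $|x^n-\hat s^n|\le K2^{-n}m$ on $V_n$. It is Cauchy in each coordinate, so it converges coordinatewise to some $\bar s\in S$. Then $\|x-\bar s\|_\infty\le2Km$. Let $m$ decrease to $\|f(x)\|_\infty$. $\square$

Outside the convolution case, Proposition 3.3 permits only a short move of the exponent, and the permitted move shrinks as the constant grows. Condition (C) ensures that the moves have infinite total length.

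**Theorem 3.4.** *Let $\omega$ be a decay function satisfying (C), and let (2.1), (2.3) and (2.4) hold. Suppose that $V$ is finite or $S$ is complete. For each $\tau>0$ there is a constant $C$, depending only on $\beta$, $d$, $\omega$ and $L\tau$, such that the following hold for all $p,q\in[1,\infty]$.*

(i) $\mathrm{EB}(p,\tau,\infty)$ *implies* $\mathrm{EB}(q,C\tau,\infty)$.

(ii) *If $q<p$, then* $\mathrm{EB}(p,\tau,\delta)$ *implies* $\mathrm{EB}(q,C\tau,\delta/C)$.

*Proof.* Enlarging $L$ if necessary, assume $L\tau\ge1$. Let $\tau_n=110^n\tau$, and take $r_n$ from Lemma 2.3(i) with $a=10^4L\tau$. By (2.4),
$$\sum_{u:\,\rho(u,v)>r_n}k(v,u)\le\frac L{\omega(r_n)}\le\frac1{10^4\tau_n}.$$
Thus (3.6) holds, and (3.4) holds for each pair $(\tau_n,r_n)$. Let $\Gamma^{(n)}$ be the corresponding number in (3.5). Then $\log\Gamma^{(n)}\le c\,(n+1+\log r_n)$, where $c$ depends only on $\beta$, $d$ and $L\tau$. Hence there is $n_0$, depending only on $\beta$, $d$, $\omega$ and $L\tau$, with
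$$\sum_{n<n_0}\frac1{\log\Gamma^{(n)}}\ge1 .$$

Choose a monotone sequence $p=p_0,p_1,\dots,p_{n_0}=q$ such that
$$|1/p_n-1/p_{n+1}|\log\Gamma^{(n)}\le1 .$$
At each nontrivial step Proposition 3.3 applies with $\Lambda\le e$. Since $40e<110$, induction gives $\mathrm{EB}(p_n,\tau_n,2^{-n}\delta)$ for all $n\le n_0$, with $\delta=\infty$ in case (i). Take $C=110^{n_0}$. $\square$

**Remark 3.1.** Apart from completeness, the proofs use only three properties of $S$: it is convex, it contains $0$, and $f$ vanishes on it. The results therefore remain true when $S$ is replaced, in hypotheses and conclusions, by any convex subset containing $0$.

**Remark 3.2.** Statement (ii) fails for $q>p$, even for linear inequalities with nearest-neighbor coupling. For each $n\ge1$ take a separate block of real unknowns $x_0,\dots,x_n$. Put $\eta=n^{-1/p}$ and impose
$$2x_i-x_{i+1}\le\eta\quad(0\le i<n),\qquad n^{-1}\big(x_0-\eta+2^{-n-1}\eta\big)\le0 .$$

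Given $x$, define $s$ on each block by $s_n=x_n$ and $s_i=\min\{x_i,(s_{i+1}+\eta)/2\}$. Then $s$ satisfies the first group of inequalities. If $c$ is the residual of $x$ in that group, then
$$0\le x_i-s_i\le(c_i+x_{i+1}-s_{i+1})/2 ,$$
so $\|x-s\|_p\le\|c\|_p\le3\|x\|_p$. Should $s$ violate the last inequality of some block, we would have $\eta-s_i\le2^i(\eta-s_0)<\eta/2$ throughout that block, and hence $\|s\|_p>1/2$. Therefore $\mathrm{EB}(p,1,1/8)$ holds.

Now let $x$ equal $\eta$ on the $n$-th block and $0$ elsewhere. Then $d_q(x,S)\ge n\|f(x)\|_q>0$, while $\|x\|_q\to0$ as $n\to\infty$. So the system is not metrically subregular at $0$ in $\ell^q$.

The next theorem shows that (C) cannot be weakened.

**Theorem 3.5.** *Let $\omega$ be a decay function for which (C) fails, and let $p\neq q$. There is a real matrix $A\in\mathcal A_\omega$ on $\mathbb Z$ that is invertible on $\ell^p$ and has nonclosed range on $\ell^q$. Thus the equation $Ax=0$ has a global error bound in $\ell^p$ but is not metrically subregular at $0$ in $\ell^q$.*

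*Proof.* The last sentence follows from the open mapping theorem and homogeneity. Suppose first that $q<p$.

Let $M_0=3$ and $M_{j+1}=M_j(M_j+1)$, so that $M_j+1\le4^{2^j}$. Put
$$t_j=\frac{2^{-j}}{\omega(M_{j+1})},\qquad\sigma=\sum_{j\ge0}2^{-j-1}\log\frac1{t_j}.$$
Since $M_{j+1}\le\exp2^{j+2}$, Lemma 2.3(ii) shows that $\sigma<\infty$.

We define weighted trees $P_j$ with root $0$ and vertices in $[0,M_j)\cap\mathbb Z$. In $P_0$, the root has the two children $1$ and $2$, joined to it by edges of weight $1$. To obtain $P_{j+1}$, start with $P_j$. For each leaf $l$ of $P_j$, add the translate $P_j+(l+1)M_j$, and join $l$ to the root of this translate by an edge of weight $t_j$. The translates are disjoint and lie in $[M_j,M_{j+1})$.

Let $P$ be the union of the $P_j$. By induction it has the following structure.

- A vertex of even depth has two children, and both edges have weight $1$.
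- A vertex of depth $2m-1$ has one child. The edge has weight $t_{\nu(m)}$ and length at most $M_{\nu(m)+1}$, where $2^{\nu(m)}$ is the largest power of $2$ dividing $m$.
- $P_j$ consists of the vertices of depth at most $n_j:=2^{j+1}-1$.

Let $T(v,u)$ be the weight of the edge when $v$ is a child of $u$, and let all other entries be $0$. Each vertex meets at most three edges. For each edge, its weight times $\omega$ of its length is at most $\omega(2)$. Hence $T\in\mathcal A_\omega$.

The columns of any power of $T$ have disjoint supports. Therefore
$$\|T^{2n}\|_p=2^{n/p}\,\sup_{m_0\ge0}\ \prod_{m=m_0+1}^{m_0+n}t_{\nu(m)} .$$
Among $n$ consecutive positive integers, at least $2^{-j-1}n-1$ satisfy $\nu(m)=j$. Since all $t_j\le1$, we may use this for $j\le J$, let $n\to\infty$, and then let $J\to\infty$. This gives
$$\limsup_n\|T^{2n}\|_p^{1/n}\le2^{1/p}e^{-\sigma}.\tag{3.12}$$
On the other hand, if $e_0$ is the unit vector at the root, then
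$$\|T^{n_j}e_0\|_q=2^{2^j/q}\prod_{i<j}t_i^{\,2^{j-i-1}}\ge\big(2^{1/q}e^{-\sigma}\big)^{2^j}.\tag{3.13}$$

Choose $\lambda>0$ with $2^{1/p}e^{-\sigma}<\lambda^2<2^{1/q}e^{-\sigma}$, and put $A=I-T/\lambda$. By (3.12), the Neumann series of $A^{-1}$ converges in the operator norm of $\ell^p$. In particular $A$ is injective on $\ell^q$. Let
$$y^j=\sum_{n=0}^{n_j}\lambda^{-n}T^ne_0.\tag{3.14}$$
By (3.13), $\|y^j\|_q\to\infty$. Moreover,
$$Ay^j=e_0-\lambda^{-n_j-1}T^{n_j+1}e_0,\qquad\|T^{n_j+1}e_0\|_q=t_j\|T^{n_j}e_0\|_q .$$
It follows that
$$\frac{\|Ay^j\|_q}{\|y^j\|_q}\le\frac1{\|y^j\|_q}+\frac{t_j}\lambda\longrightarrow0 .$$
So $A$ is injective but not bounded below on $\ell^q$, and its range is not closed.

If $q>p$, construct $A$ for the pair $(p',q')$ and take $A^T$. Its Neumann series converges on $\ell^p$. On $\ell^q$ it is the adjoint of $A$ acting on $\ell^{q'}$, so its range is not closed, by Banach's closed range theorem [9]. $\square$

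Combining Theorem 3.4 with Theorem 1.1, we see that the coderivative test needs to be carried out in one norm only.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.4, let $S$ be complete. If (1.2) holds for $F^{(p)}$, with $b=0$ and constant $\tau$, then it holds for every $F^{(q)}$ with constant $C\tau$.*

*Proof.* By Fatou's lemma, the solution set of each $F^{(q)}$ is complete for $\|\cdot\|_q$. Apply Theorem 1.1, then Theorem 3.4(i), then Theorem 1.1 again. $\square$

With a translation-invariant majorant, no rate of decay is needed. The following corollary extends the stability theorem of Shin and Sun [11], for matrices on $\mathbb Z^d$, to convex systems.

**Corollary 3.7.** *Let $V=\mathbb Z^d$, let $S$ be complete, and let (2.3) hold with $k(v,u)=\kappa(v-u)$ for an even nonnegative $\kappa\in\ell^1$. Then a global error bound in one $\ell^p$ implies one in every $\ell^q$. Also, metric subregularity at $0$ passes from $p$ to every $q<p$.*

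*Proof.* Condition (3.6) holds, so (3.4) holds for large $r$. Since $\Gamma_0=2$, Proposition 3.3 applies to every pair of distinct exponents. $\square$

## 4. Application to error bounds for convex inequalities

Let $g_v:X\to\mathbb R\cup\{+\infty\}$ be convex functions, and let $S$ be the solution set of
$$g_v(x)\le0\qquad(v\in V).$$
This is (2.2) with $F_v(x)=[g_v(x),+\infty)$ and $b_v=0$, so $f_v=[g_v]_+$. Assume that (2.3) holds with $g_v$ in place of $f_v$; it then holds for $f_v$ as well. Assume also that there are $\gamma,\Delta>0$ such that, for every $v$,
$$g_v(0)\le-\gamma,\qquad g_v(x)=+\infty\ \text{ if }\|x_v\|>\Delta.\tag{4.1}$$
Thus the unknowns are confined to bounded sets, and $0$ is a uniform Slater point.

For infinite $V$ and $q<\infty$, the positive cone of $\ell^q$ has empty interior, so (4.1) is not a Slater condition in $\ell^q$. Condition (C) decides whether it nevertheless gives an error bound there with a size-independent constant.

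**Proposition 4.1.** *Let $\omega$ be a decay function.*

(i) *Assume (C), (2.1), (2.4) and (4.1). If $V$ is infinite, assume also that the $X_v$ are Banach spaces and the $g_v$ are lower semicontinuous for $\|\cdot\|_\infty$. Then there is $\tau$, depending only on $\beta,d,\omega,L$ and $\Delta/\gamma$, such that*
$$d_q(x,S)\le\tau\,\big\|([g_v(x)]_+)_v\big\|_q$$
*for every $q\in[1,\infty]$ and every $x$ with $\|x\|_q<\infty$.*

(ii) *If (C) fails and $q<\infty$, there is no such constant, even for finite systems of linear inequalities with box constraints indexed by subsets of $\mathbb Z$.*

*Proof.* (i) We begin with Robinson's argument [7]. If $m=\|f(x)\|_\infty<\infty$, then $\|x\|_\infty\le\Delta$, and $\gamma x/(\gamma+m)\in S$ by convexity. Hence $\mathrm{EB}(\infty,\Delta/\gamma,\infty)$ holds. If $V$ is infinite, $S$ is complete, as noted in Section 2. Now apply Theorem 3.4(i).

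(ii) Take $A=I-T/\lambda$ from the proof of Theorem 3.5 with $p=\infty$. Let $A_j$ be its principal submatrix indexed by $P_j$. Since $P_j$ contains all ancestors of its vertices, $A_j^{-1}$ is the corresponding submatrix of the nonnegative matrix $A^{-1}$. Put $\Delta=2\|A^{-1}\|_\infty$, and for $v\in P_j$ define
$$g_v(x)=(A_jx)_v-1\ \text{ if }|x_v|\le\Delta,\qquad g_v(x)=+\infty\ \text{ otherwise}.$$
Conditions (2.1), (2.4) and (4.1) hold with constants independent of $j$.

The point $x=A_j^{-1}(\mathbf 1+e_0)$ has residual $e_0$. Every solution $s$ satisfies $s\le A_j^{-1}\mathbf 1$. Hence $x-s\ge A_j^{-1}e_0=y^j$, with $y^j$ as in (3.14). Therefore $d_q(x,S)\ge\|y^j\|_q\to\infty$. $\square$

## 5. Application to Wiener's lemma for infinite matrices

We return to the class $\mathcal A_\omega$ of real or complex matrices on $\mathbb Z^d$. If $\omega$ is subadditive, that is, $\omega(r+r')\le\omega(r)+\omega(r')$, then $\mathcal A_\omega$ is an algebra.

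**Theorem 5.1.** *For a decay function $\omega$, the following statements are equivalent.*

(i) *Condition (C) holds.*

(ii) *Every $A\in\mathcal A_\omega$ with closed range on one $\ell^p$ has closed range on every $\ell^p$.*

(iii) *Every $A\in\mathcal A_\omega$ that is bounded below on one $\ell^p$ is bounded below on every $\ell^p$.*

*If $\omega$ is subadditive, they are also equivalent to each of the following.*

(iv) *Every $A\in\mathcal A_\omega$ that is invertible on $\ell^2$ has its inverse in $\mathcal A_\omega$.*

(v) *Every $A\in\mathcal A_\omega$ that is bounded below on some $\ell^p$ has a left inverse in $\mathcal A_\omega$.*

*Proof.* Suppose that (C) fails. Take the matrix of Theorem 3.5 for $p=2$ and $q=1$, place it on a coordinate axis, and extend it by the identity. It is invertible on $\ell^2$ and has nonclosed range on $\ell^1$. Since members of $\mathcal A_\omega$ are bounded on $\ell^1$, it violates each of (ii)–(v).

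Now assume (C), and consider the system $(Ax)_v=0$. Its bounded solutions form a complete set. Closed range on $\ell^p$ is equivalent to $\mathrm{EB}(p,\tau,\infty)$ for some $\tau$. Thus Theorem 3.4(i) gives (ii). Replacing $S$ by $\{0\}$, as Remark 3.1 permits, gives (iii).

Let $\omega$ be subadditive, and let $A\in\mathcal A_\omega$ have the inverse $G$ on $\ell^2$. By (iii), $A$ and $A^T$ are bounded below on $\ell^1$ and on $\ell^\infty$. So each of them, acting on $\ell^1$, is bounded below and has an injective adjoint, and is therefore invertible. Consequently $G$ and $G^T$ are bounded on $\ell^1$.

Let $L$ bound the weighted row and column sums of $A$. Fix $u\in\mathbb Z^d$ and $M\ge\omega(0)$, and let $\Phi$ be multiplication by
$$\phi(v)=\min\{\omega(\|v-u\|_\infty),M\}.$$
Subadditivity gives $|\phi(v)-\phi(v')|\le\omega(\|v-v'\|_\infty)$. Hence $A\Phi-\Phi A$ has norm at most $L$ on $\ell^1$. Apply the identity
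$$\Phi G=G\Phi+G(A\Phi-\Phi A)G$$
to the unit vector at $u$, and let $M\to\infty$. This yields
$$\sum_v|G(v,u)|\,\omega(\|v-u\|_\infty)\le\omega(0)\|G\|_{\ell^1\to\ell^1}+L\|G\|_{\ell^1\to\ell^1}^2 .$$
The same argument applies to $G^T$. Thus $G\in\mathcal A_\omega$, which proves (iv).

Finally, if $A$ is bounded below on some $\ell^p$, then $A^*A$ is invertible on $\ell^2$ by (iii). By (iv), the left inverse $(A^*A)^{-1}A^*$ belongs to $\mathcal A_\omega$. This proves (v). $\square$

**Remark.** The weight $\omega(r)=\log(e+r)$ violates (C), so the question of [16, Sect. 1.4] has a negative answer. In the other direction, let $\omega(r)=r^{1/\log\log r}$ for $r\ge e^e$, and let $\omega$ be constant on $[0,e^e]$. This weight is nondecreasing, and it is subadditive because $\omega(r)/r$ is nonincreasing. It satisfies (C) and grows more slowly than every positive power of $r$. Hence the polynomial lower bound on the weight assumed in [2, 5, 14, 16] is not necessary on $\mathbb Z^d$.
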